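# Single-Peaked Opinion Updates: Tight Convergence Bounds and a Dichotomy for Spreading Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Bredereck, George, Israel and Kellerhals, in which $n$ voters in an undirected network sequentially update single-peaked rankings of $m$ candidates. They proved that Minimax Condorcet updates converge, without a bound on the time, and that the two extreme rankings can be spread optimally. We show that the worst-case length of a Minimax Condorcet update sequence is $\Theta(n^3\min\{m,n\})$ for $m\ge3$, and that weak Dodgson updates converge on all networks if and only if $m\le3$. We then classify the additive objectives that can be maximised over reachable stable states. Under Kemeny's rule, a fixed objective is tractable if it respects betweenness of rankings, and NP-hard otherwise. This holds on every closed Condorcet domain. Under Minimax Condorcet, a fixed objective that depends only on peaks is maximised by at most $3n$ updates if it is monotone along the axis, and is NP-hard otherwise. For all three rules and every non-extreme single-peaked ranking, it is NP-hard to decide whether even one voter can hold that ranking in a reachable stable state.

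## 1 Introduction

A campaign that decides when people reconsider their views can influence which views they settle on. Bredereck, George, Israel and Kellerhals [6] study this effect for opinions that are single-peaked rankings. One voter at a time aggregates the rankings of their neighbours and adopts the result.

They prove that this process converges under Kemeny's rule and under Minimax Condorcet (MMC). They also give a greedy sequence that maximises the number of voters with an *extreme* opinion, that is, the axis order or its reverse. For MMC they obtain no bound on the length of this sequence. They ask whether non-extreme opinions can be spread efficiently, and they propose single-crossing and single-caved domains for further study.

We strengthen both their convergence theorem and their spreading theorem. Table 1 compares the results, and three questions organise the paper.

| | Bredereck et al. [6] | This paper |
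|---|---|---|
| Longest MMC sequence | finite | $\Theta(n^3\min\{m,n\})$ for $m\ge3$ |
| Weak Dodgson converges | not determined | if and only if $m\le3$ |
| Extreme opinion, MMC | finite optimal sequence | at most $3n$ updates, linear time |
| Extreme opinion, Kemeny | $O(n^3m^4)$ time | $O((n+\lvert E\rvert)m^2)$ time |
| Non-extreme opinion | open | NP-hard to approximate within any factor |
| Other additive objectives | not considered | dichotomies for Kemeny and, for peak objectives, MMC |

*Table 1: Results for single-peaked opinions on a network with edge set $E$.*

**What do the update rules have in common? (Section 3)** Under all three rules, the voters' peaks follow median dynamics. We also characterise all numerical functions of a ranking that behave in this way under Kemeny's rule. Median dynamics of numbers, and their decomposition into binary majority processes, are studied by Amir et al. [1] and Mei et al. [15]. We use this decomposition throughout.

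**How long can an update sequence be? (Section 4)** For two opinions the worst case is quadratic in $n$ [11]. Kemeny sequences have length at most $|E|\binom m2$ [6, Theorem 2]. Hoefer et al. [12] obtain polynomial bounds for median updates in a bounded-confidence model, where opinions are numbers and there is no fixed network. We determine the worst case for MMC up to a constant factor. It is cubic in $n$ already for three candidates. Weak Dodgson has the same properties as MMC in Table 1 of [6], yet we show that it can cycle.

**Which objectives can be maximised efficiently? (Section 5)** For two opinions, one first performs all favourable updates and then all unfavourable ones [5]; see also [2, 9]. With three or more unordered opinions the problem is NP-hard [3, 7]. Mei et al. [15] stabilise median dynamics one threshold at a time. They also prove NP-hardness of a consensus question in which the network is weighted and directed and the initial state is not given. We show that a suitable order of the thresholds moves each voter at most twice and is optimal for all voters at once. Our dichotomies show that, within the classes of objectives considered, this algorithm covers every tractable case unless P = NP.

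Statements marked ★ are proved in the appendix.

## 2 Preliminaries

A network is a simple undirected graph $G=(V,E)$ on $n$ voters. A *state* gives each voter $v$ a ranking $\succ_v$ of the candidates $1,\dots,m$, where $m\ge2$.

**Restricted Preferences.** The axis is $1,\dots,m$. A ranking is *single-peaked* if each of its prefixes is an interval of the axis. Its first candidate is its *peak* $\top(r)$. The extreme opinions $r^\uparrow$ and $r^\downarrow$ are the unique single-peaked rankings with peaks $1$ and $m$.

A set $\mathcal D$ of rankings is a *closed Condorcet domain* if the majority relation of every odd-sized profile over $\mathcal D$ is a ranking in $\mathcal D$ [16]. The single-peaked domain is closed. Indeed, its majority relations are transitive [4], and for $i<j<k$ no voter ranks $j$ below both $i$ and $k$, so $j$ cannot lose to both. Reversing all rankings gives the single-caved domain, which is therefore closed too. A single-crossing sequence of rankings also forms a closed domain, since the majority agrees with the median voter. Opinions are single-peaked unless another domain is named.

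A ranking $s$ is *between* $r$ and $r'$ if it agrees with them on every pair of candidates on which they agree. A function $f\colon\mathcal D\to\mathbb Q$ *respects betweenness* if, for all such $r,s,r'\in\mathcal D$,
$$\min\{f(r),f(r')\}\le f(s)\le\max\{f(r),f(r')\}.$$

**Ranking Rules.** The Kendall tau distance counts the pairs on which two rankings disagree. Kemeny's rule returns the rankings of least total distance to the profile.

In a profile of $d$ rankings, let $n_{ji}$ be the number that prefer $j$ to $i$. MMC returns the rankings that order the candidates by non-decreasing score $\operatorname{mmc}(i)=\max_{j\ne i}(n_{ji}-n_{ij})$. A single-peaked voter who prefers some $j<i$ to $i$ has a peak below $i$, and every voter with such a peak prefers $i-1$ to $i$. Hence, as in [6, Lemma 2],
$$\operatorname{mmc}(i)=2\max\bigl\{\#\{\text{peaks}<i\},\ \#\{\text{peaks}>i\}\bigr\}-d.\tag{1}$$

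A *weak Condorcet winner* loses no pairwise comparison. Weak Dodgson orders the candidates by the non-decreasing number of adjacent swaps needed to become one. For single-peaked profiles, Fitzsimmons and Hemaspaandra [10, Theorem 13 and the remark after it] show that this score is
$$\operatorname{wd}(i)=\sum_{j\ne i}\max\{0,\ n_{ji}-\lfloor d/2\rfloor\}.\tag{2}$$
On a single-peaked profile, each of the three rules returns at least one single-peaked ranking [6, Section 3].

**Diffusion Process and Tie-Breaking.** We use the conventions of [6]. An activated voter $v$ applies the rule to the rankings of the neighbours $N(v)$. Among the winning rankings in the domain, $v$ adopts one closest to $\succ_v$ in Kendall tau distance. Our results hold however the remaining ties are resolved.

A voter is *stable* if their ranking is winning, or equivalently if activation changes nothing. Any other activation is an *update*. A state is stable if all voters are. A rule *converges* if every update sequence on every network is finite.

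**Objectives.** For $f\colon\mathcal D\to\mathbb Q$, the problem $\mathrm{Spread}(f)$ takes a network and an initial state. It asks for an update sequence that ends in a stable state and maximises $\sum_v f(\succ_v)$ there. The case solved in [6] is the indicator function of an extreme opinion.

## 3 Median Consistency

For $x\in\mathbb Q^V$, let $F_v(x)$ be the median of the multiset that contains $x_v$ once and $x_u$ twice for each $u\in N(v)$. The map $F_v$ is non-decreasing in every coordinate, and
$$F_v(x)\ge t\iff\begin{array}{l}\text{more than half of }N(v)\text{ has }x_u\ge t,\\ \text{or exactly half does and }x_v\ge t.\end{array}\tag{3}$$
The same holds with each "$\ge t$" replaced by "$\le t$". We call $x$ a *fixed point* if $F_v(x)=x_v$ for all $v$.

**Definition 1.** A function $f\colon\mathcal D\to\mathbb Q$ is *median consistent* for a rule if, in every state with values $x_u=f(\succ_u)$, activating $v$ gives $v$ the value $F_v(x)$.

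A non-decreasing or non-increasing function of a median consistent function is again median consistent. The values of a stable state form a fixed point. Once the values form a fixed point, no later update changes them.

**Lemma 1.** *If $f$ is median consistent and takes $k$ distinct values in the initial state, then at most $(k-1)|E|$ updates of any sequence change a value of $f$.*

*Proof.* No new values appear. For each initial value $t$ except the smallest, count the edges between $\{v:x_v\ge t\}$ and its complement. By (3), a voter changes sides only if more than half of their neighbours are on the other side, and then the count decreases. The $k-1$ counts sum to at most $(k-1)|E|$, and each change of value decreases the sum. ∎

### 3.1 Kemeny's Rule

**Lemma 2.** *On a closed Condorcet domain, a voter activated under Kemeny's rule adopts the majority relation of the profile that contains their own ranking once and each neighbour's ranking twice.*

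*Proof.* This relation is a ranking $r\in\mathcal D$. It follows every strict majority among the neighbours, so it minimises the number of disagreements on each pair separately. Thus $r$ is a Kemeny ranking, and every Kemeny ranking follows these strict majorities. On all other pairs $r$ agrees with the voter's own ranking. It is therefore the unique closest Kemeny ranking. ∎

In particular, the indicator of $a\succ b$ is median consistent for every pair $a,b$.

**Lemma 3 (★).** *On a closed Condorcet domain, $f$ is median consistent for Kemeny's rule if and only if it respects betweenness.*

### 3.2 Peaks

**Lemma 4.** *The peak $\top$ is median consistent for Kemeny's rule, MMC and weak Dodgson.*

*Proof.* For $t\ge2$, a single-peaked ranking has peak at least $t$ exactly when it prefers $t$ to $t-1$. With Lemma 2, this settles Kemeny's rule.

For the other two rules, let $W$ be the set of weak Condorcet winners of the neighbourhood of $v$. By (1), $W$ is the non-empty interval of candidates with at most half of the neighbours' peaks on either side. It is exactly the set of candidates of least score. For weak Dodgson this is immediate. For MMC, $W$ consists of the candidates of score at most $0$. If it has several members, they tie pairwise and all have score $0$.

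The adopted ranking thus lists $W$ first. Reorder this prefix according to the old ranking of $v$. The result is still winning. It is single-peaked, because each changed prefix is the intersection of $W$ with a prefix of the old ranking. If anything has changed, it is also strictly closer to the old ranking, which contradicts the tie-breaking rule. So the new peak is the point of $W$ nearest to the old peak. By (3), this point is $F_v(x)$, where $x$ is the vector of peaks. ∎

## 4 Convergence Time of Single-Peaked Updates

By Lemmas 1 and 4, peaks change only polynomially often. It remains to control the updates that leave the peak in place.

### 4.1 Convergence of MMC Updates

**Theorem 1.**

1. *In a network of maximum degree $\Delta$ with $k$ distinct initial peaks, every MMC update sequence has length at most*
$$n+(k-1)\Delta|E|=O(n^3\min\{m,n\}).$$
2. *(★) There is an absolute constant $\gamma>0$ such that, for all $m\ge3$ and $n\ge94$, some network and initial state admit an MMC update sequence of length at least $\gamma n^3\min\{m,n\}$.*

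*Proof of part 1.* By (1), the winning rankings at $v$ depend only on the peaks in $N(v)$. After an update, $v$ therefore stays stable until a neighbour's peak changes. Charge each update of $v$ other than the first to such a change since the previous update of $v$. There are at most $(k-1)|E|$ peak changes, and each is charged at most $\Delta$ times. ∎

For part 2, we let two staircases of peaks repeatedly overtake each other along two paths. A linear number of observers see both paths and must reverse a comparison whenever one stair passes its counterpart.

### 4.2 Convergence of Weak Dodgson Updates

Weak Dodgson scores depend on more than the peaks, and this permits cycles.

**Theorem 2.** *On the single-peaked domain, weak Dodgson converges if and only if $m\le3$.*

*Proof.* By Lemmas 1 and 4, every sequence contains only finitely many peak changes. This settles $m=2$.

For $m=3$, consider the sequence after its last peak change, and let $S$ be the set of voters with $3\succ1$. Each update now switches between $213$ and $231$. In (2), the terms involving candidate $2$ depend only on peaks. So at each voter $v$, the difference $\operatorname{wd}(1)-\operatorname{wd}(3)$ is a fixed non-decreasing function of $|N(v)\cap S|$. The voter joins $S$ only if this difference is positive, and leaves only if it is negative.

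Hence there is a real $\theta_v$ such that $v$ joins only if $|N(v)\cap S|>\theta_v$, and leaves only if $|N(v)\cap S|<\theta_v$. Every update then decreases the usual threshold-network energy $\sum_{v\in S}\theta_v-|E(G[S])|$ (cf. [13]). The sequence is therefore finite.

For $m=4$, use the single-peaked rankings
$$\rho_0=1234,\qquad\rho_1=2134,\qquad\rho_2=2314,\qquad\rho_3=2341.$$
Take a complete tripartite graph with parts $X,Y,Z$ of sizes $3,5,1$. Attach the following leaves, which are never activated:

- five with $\rho_1$ to each voter in $X$;
- seven with $\rho_3$ to each voter in $Y$;
- nine with $\rho_0$ and sixteen with $\rho_3$ to the voter in $Z$.

Initially $X,Y,Z$ hold $\rho_2,\rho_2,\rho_1$. In each row below, the voters of one part update one after another. They are pairwise non-adjacent, so they all see the same profile. The scores follow from (2).

| Part | Neighbours with $\rho_0,\rho_1,\rho_2,\rho_3$ | Scores of $1,2,3,4$ | $X,Y,Z$ afterwards |
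|---|---|---|---|
| $Y$ | 0, 1, 3, 7 | 13, 0, 6, 12 | $\rho_2,\rho_3,\rho_1$ |
| $X$ | 0, 6, 0, 5 | 6, 0, 7, 13 | $\rho_1,\rho_3,\rho_1$ |
| $Z$ | 9, 3, 0, 21 | 18, 0, 17, 34 | $\rho_1,\rho_3,\rho_2$ |
| $Y$ | 0, 3, 1, 7 | 11, 0, 6, 12 | $\rho_1,\rho_2,\rho_2$ |
| $X$ | 0, 5, 6, 0 | 7, 0, 6, 18 | $\rho_2,\rho_2,\rho_2$ |
| $Z$ | 9, 0, 8, 16 | 16, 0, 17, 35 | $\rho_2,\rho_2,\rho_1$ |

The initial state recurs. For $m>4$, append $5,\dots,m$ to every ranking. The first four scores do not change and are at most $3\lceil d/2\rceil$. Candidate $i\ge5$ has score $(i-1)\lceil d/2\rceil$. The same cycle results. ∎

Every winning ranking in this cycle is unique, so no other tie-breaking rule restores convergence.

## 5 Maximally Spreading Opinions

We first optimise median consistent objectives and then prove the matching hardness results.

### 5.1 Median Consistent Objectives

Let $f$ be median consistent, and let $x_v=f(\succ_v)$ denote the current values. Below, $t$ ranges over the values in the initial state.

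**Ordered greedy sequence for $f$.**

1. For each $t$ in decreasing order: while some $v$ has $x_v<t\le F_v(x)$, update $v$.
2. For each $t$ in increasing order: while some $v$ has $x_v>t\ge F_v(x)$, update $v$.

The two phases come from [2, 5, 6, 9], and optimality follows by monotone iteration in the manner of Topkis [17]. The order of the thresholds keeps the sequence short.

**Lemma 5.** *The ordered greedy sequence updates each voter at most twice and ends with a fixed point $x^*$. The values $z$ of every reachable stable state satisfy $z\le x^*$ coordinatewise. Given the voters sorted by initial value, the sequence can be computed in $O(n+|E|)$ time.*

*Proof.* When phase 1 finishes with threshold $t$, no voter outside $S_t=\{v:x_v\ge t\}$ has more than half of their neighbours in $S_t$. Values only increase in this phase, so by (3) the set $S_t$ does not change for the rest of the phase. Consequently, a voter updated at threshold $t$ receives exactly the value $t$ and is not updated again in this phase. It also follows that the resulting vector $y$ satisfies $F_v(y)\le y_v$ for all $v$.

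The initial values are at most $y$. If $x\le y$, then $F_v(x)\le F_v(y)\le y_v$. By induction, the values of every reachable state are at most $y$.

By symmetry, phase 2 updates each voter at most once and ends with $F_v(x^*)\ge x^*_v$ for all $v$. Its updates preserve the inequalities $F_u(x)\le x_u$, since lowering $x_v$ to $F_v(x)$ increases no $F_u$. Thus $x^*$ is a fixed point.

The values $z$ of a reachable stable state form a fixed point with $z\le y$. If $z\le x$, then $z_v=F_v(z)\le F_v(x)$. So $z\le x$ holds throughout phase 2, and $z\le x^*$.

For the running time, note that the current set $S_t$ only grows as phase 1 proceeds through the thresholds. Keep for each voter the number of neighbours in this set, and queue the outside voters for whom it exceeds half the degree. Each adjacency list is scanned once. Voters enter the set sorted by $y$, so phase 2 can be implemented in the same way. ∎

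**Theorem 3.** *In each case below, one can compute a sequence ending in a stable state that maximises $f(\succ_v)$ over all reachable stable states, for every voter $v$ simultaneously.*

1. *MMC, with $f$ a monotone function of the peak. The sequence has at most $3n$ activations and is computed from the graph and the peaks in $O(n+|E|+m)$ time.*
2. *Kemeny's rule on a closed Condorcet domain, with $f$ respecting betweenness and the voters given in order of their initial values. The computation takes polynomial time. On the single-peaked domain it takes $O((n+|E|)m^2)$ time and yields at most $2nm$ updates.*

*Proof.* For part 1, bucket-sort the peaks. Apply Lemma 5 to $\top$ if $f$ is non-decreasing in the peak, and to $-\top$ otherwise. The peaks are then optimal and never change again. By (1), neither do the sets of winning rankings. Activating each voter once more therefore gives a stable state.

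For part 2, apply Lemma 5 to $f$, which is permitted by Lemma 3. Then apply it in turn to the indicator of $a\succ b$ for every pair. Each run produces a fixed point that later runs leave intact. At the end no comparison can change, so the state is stable.

On the single-peaked domain, replace the pair indicators by
$$g_i(r)=|\{j>i:j\succ_r i\}|,\qquad1\le i<m.$$
For $1\le t\le m-i$, we have $g_i(r)\ge t$ exactly when $i+t\succ_r i$. So each $g_i$ is median consistent. Together the $g_i$ form the inversion table of $r$, which determines $r$. There are now $m$ runs, each updating every voter at most twice. Computing the initial tables takes $O(nm^2)$ time. An update of $v$ recomputes $m-1$ medians in $O(m\deg v)$ time. ∎

The indicator of an extreme opinion is a monotone function of the peak. Theorem 3 thus contains Corollaries 1 and 2 of [6], with the bounds in Table 1. It also maximises the number of voters whose peak lies to the left of a given point. Under Kemeny's rule, it maximises the number who prefer any given $a$ to any given $b$.

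### 5.2 Non-Extreme Opinions

We reduce from the following NP-complete problem [14]. Given a family of three-element subsets of a finite set, can the elements be coloured with two colours so that no triple is monochromatic?

The construction uses *levels* $-1,0,1$ that are updated by $F$. To give a voter an *anchor* of level $\ell$, add a triangle of level $\ell$ and join one of its vertices to that voter. The levels in the triangle never change.

A *$j$-gate* is a voter with $k\ge j$ designated neighbours and, in addition, $k-j$ anchors of level $1$ and $j-1$ anchors of level $-1$. Its degree is $2k-1$. On activation, it takes the $j$-th largest level of its designated neighbours.

The network has two halves. In the *upper half*, all gates start at level $-1$.

| Gate | Type | Designated neighbours |
|---|---|---|
| $u_e$, for each element $e$ | 1-gate | $\bar u_e$ and all $g_T$ with $e\in T$ |
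| $g_T$, for each triple $T$ | 3-gate | all $u_e$ with $e\in T$, and the hub |
| one hub | 1-gate | all $g_T$ and all relays |
| four relays, two per output | 1-gate | the hub and the relay's output |
| two outputs | 2-gate | the output's two relays and one *external* voter |

The *lower half* is a copy with all levels negated, including those of the anchors. Its gates $\bar u_e,\bar g_T,\dots$ start at level $1$ and take the $j$-th smallest level. The halves are joined by the edges $u_e\bar u_e$. The relays and outputs form one-way connections of the kind used in target set selection [8].

**Lemma 6 (★).** *The following hold however the levels of the external voters behave.*

1. *If a valid colouring exists, then updating only element gates leads to a state in which every gate $v$ has $F_v(x)=x_v\in\{-1,1\}$.*
2. *If none exists, then in every reachable fixed point all gates have level $\pm1$ and the two outputs of each half agree. Moreover, the upper outputs have level $1$ or the lower outputs have level $-1$.*

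**Theorem 4.** *Fix $m\ge3$ and a non-extreme single-peaked ranking $r$. Under Kemeny's rule, MMC or weak Dodgson, it is NP-hard to decide whether some reachable stable state contains a voter with opinion $r$. Hence, unless P = NP, the maximum number of such voters cannot be approximated within any factor in polynomial time.*

*Proof.* Give level $-1$ to $r^\uparrow$, level $1$ to $r^\downarrow$, and level $0$ to all other single-peaked rankings. The level is a monotone function of the peak, so it is median consistent for all three rules.

Add one voter $z$ with opinion $r$. It is the external voter of both upper outputs and of one lower output, and it has one anchor of level $1$. The external voter of the remaining output is another anchor of level $1$.

Suppose that a valid colouring exists, and take the state from part 1 of Lemma 6. Every voter other than $z$ is stable, since a level of $\pm1$ determines the ranking. Voter $z$ sees $r^\uparrow$ twice and $r^\downarrow$ twice. All pairwise comparisons are tied, so every ranking wins and $z$ is stable with opinion $r$.

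Suppose that none exists, and take any reachable stable state. By part 2 of Lemma 6, only $z$ could have level $0$. If the upper outputs have level $1$, then three of the four neighbours of $z$ have level $1$. Otherwise, three have level $-1$. In both cases $z$ has a non-zero level, so nobody holds $r$. ∎

### 5.3 The Dichotomy

**Theorem 5.** *Fix the candidates and a rational-valued objective $f$.*

1. *Under Kemeny's rule on any closed Condorcet domain, $\mathrm{Spread}(f)$ is solvable in polynomial time if $f$ respects betweenness, and is NP-hard otherwise.*
2. *Under MMC on the single-peaked domain, let $f=\varphi\circ\top$. Then $\mathrm{Spread}(f)$ is solvable in polynomial time if $\varphi$ is monotone, and is NP-hard otherwise.*

*Proof.* The algorithms are those of Theorem 3. For hardness, we first realise the three levels so that the objective value $w_0$ of level $0$ is strictly above both $w_{-1}$ and $w_1$, or strictly below both.

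In part 1, choose $r_0$ between $r_{-1}$ and $r_1$ such that the betweenness inequality fails. These three rankings are distinct. Let level $\ell$ stand for $r_\ell$. Each pairwise comparison switches at most once along $r_{-1},r_0,r_1$. By Lemma 2, no other ranking appears and the levels follow $F$.

In part 2, a non-monotone $\varphi$ has candidates $i_{-1}<i_0<i_1$ with the required values. Let level $\ell$ stand for having peak $i_\ell$. By Lemma 4, no other peak appears and the levels follow $F$.

Set $(\alpha,\beta)=(0,1)$ if $w_0$ is the largest value, and $(\alpha,\beta)=(-1,0)$ if it is the smallest. In both cases,
$$\delta=\min\{w_\alpha-w_\beta,\ w_{-\alpha}-w_{-\beta}\}>0.$$
Let $K$ be the number of gates in the network of Section 5.2, and let $M=\lfloor K(w_{\max}-w_{\min})/\delta\rfloor+1$. Since $f$ is fixed, $M=O(K)$.

Add a path $y_1,\dots,y_M$ of level $\alpha$, where $y_1$ is the external voter of one upper output. Give each $y_i$ an anchor of level $\beta$. Give $y_M$ a further anchor of level $\alpha$, which serves as its successor. Attach a negated copy of this path to one lower output. The other two outputs get anchors as their external voters.

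Each $y_i$ has three neighbours, two of which are its successor and its anchor of level $\beta$. By induction over time, all $y_i$ therefore keep levels in $\{\alpha,\beta\}$. The symmetric statement holds for the other path. Thus no path voter ever exceeds their initial objective value. Let $B$ be the initial total value of all voters who are not gates.

If a valid colouring exists, the state from part 1 of Lemma 6 is a fixed point of the whole network, because the median of $-1,\alpha,\beta$ and the median of $\alpha,\alpha,\beta$ both equal $\alpha$. The rule converges, so we can continue to a stable state with the same levels. Its value is at least $B+Kw_{\min}$.

If none exists, take any reachable stable state. By part 2 of Lemma 6 and symmetry, assume that the upper outputs have level $1$. Then $y_1$ has level $\beta$, and inductively so does every $y_i$. The total value is at most
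$$B-M\delta+Kw_{\max}<B+Kw_{\min}.$$
The optimum therefore decides the colouring problem. ∎

Part 1 includes the single-caved and single-crossing domains proposed in [6]. On a single-crossing sequence of distinct rankings, betweenness coincides with betweenness in the sequence, so the condition is that $f$ be monotone along it.

## 6 Conclusion

We determined the worst-case convergence time of MMC and the numbers of candidates for which weak Dodgson converges. We also extended the optimal spreading of extreme opinions to a dichotomy, which covers all additive objectives for Kemeny's rule and all additive peak objectives for MMC. The question of [6] about non-extreme opinions has a negative answer unless P = NP.

Two questions remain open. Which MMC objectives that depend on more than the peak are tractable? And does every initial state admit at least one weak Dodgson sequence that ends in a stable state? Lemma 5 fixes the peaks within $2n$ updates, but Theorem 2 shows that the lower positions can still cycle.

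## References

1. G. Amir, R. Baldasso, N. Beilin. Majority dynamics and the median process: connections, convergence and some new conjectures. arXiv:1911.08613.
2. V. Auletta, I. Caragiannis, D. Ferraioli, C. Galdi, G. Persiano. Minority becomes majority in social networks. *WINE*, 2015.
3. V. Auletta, D. Ferraioli, V. Fionda, G. Greco. Maximizing the spread of an opinion when tertium datur est. *AAMAS*, 2019.
4. D. Black. On the rationale of group decision-making. *Journal of Political Economy* 56, 1948.
5. R. Bredereck, E. Elkind. Manipulating opinion diffusion in social networks. *IJCAI*, 2017.
6. R. Bredereck, A.-M. George, J. Israel, L. Kellerhals. Single-peaked opinion updates. *IJCAI*, 137–143, 2022. arXiv:2204.14094.
7. R. Bredereck, L. Jacobs, L. Kellerhals. Maximizing the spread of an opinion in few steps: opinion diffusion in non-binary networks. *IJCAI*, 2020.
8. N. Chen. On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics* 23, 2009.
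9. F. Chierichetti, J. Kleinberg, S. Oren. On discrete preferences and coordination. *EC*, 2013.
10. Z. Fitzsimmons, E. Hemaspaandra. Election score can be harder than winner. arXiv:1806.08763.
11. S. Frischknecht, B. Keller, R. Wattenhofer. Convergence in (social) influence networks. *DISC*, 2013.
12. M. Hoefer, T. Koglin, J. Lindner, J. Schramek. Ordinal Hegselmann-Krause systems. arXiv:2611.24449.
13. J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 1982.
14. L. Lovász. Coverings and colorings of hypergraphs. *4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.
15. W. Mei, J. M. Hendrickx, G. Chen, F. Bullo, F. Dörfler. Convergence, consensus and dissensus in the weighted-median opinion dynamics. arXiv:2212.08808.
16. C. Puppe, A. Slinko. Condorcet domains, median graphs and the single crossing property. arXiv:1507.08219.
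17. D. M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM Journal on Control and Optimization* 17, 1979.

# Appendix

## A Additional Material for Section 3

### A.1 Proof of Lemma 3

Let $f$ be median consistent and let $s$ be between $r$ and $r'$. By Lemma 2, a voter with opinion $s$ whose only neighbours hold $r$ and $r'$ is stable. So $f(s)$ is the median of $f(r),f(r),f(s),f(r'),f(r')$, which lies between $f(r)$ and $f(r')$.

Conversely, let $f$ respect betweenness. For a threshold $t$, put $S=\{r\in\mathcal D:f(r)\ge t\}$. Both $S$ and $\mathcal D\setminus S$ contain every ranking of $\mathcal D$ that is between two of their members. We claim that if both are non-empty, then $S=\{r\in\mathcal D:a\succ_r b\}$ for some pair $a,b$. This is the standard description of half-spaces in median graphs, and we include the argument.

Choose $r\in S$ and $r'\in\mathcal D\setminus S$ at minimum Kendall tau distance, and a pair with $a\succ_r b$ and $b\succ_{r'}a$. For any $s\in\mathcal D$, the majority relation $\mu$ of $r,r',s$ lies in $\mathcal D$ and is between any two of the three. If $\mu\notin\{r,r'\}$, then $\mu$ is strictly closer to each of $r,r'$ than they are to each other. This contradicts minimality, whether or not $\mu\in S$.

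If $a\succ_s b$, it follows that $\mu=r$. Then $r$ is between $r'$ and $s$, which forces $s\in S$. Symmetrically, $b\succ_s a$ forces $s\notin S$. This proves the claim.

By the claim, Lemma 2 and (3), the new value of an activated voter $v$ is at least $t$ exactly when $F_v(x)\ge t$. This is also true when $S$ or its complement is empty. As $t$ was arbitrary, the new value is $F_v(x)$. ∎

## B Additional Material for Section 4

### B.1 Proof of Theorem 1, Part 2

Sweeping a path repeatedly by reversing its bias is an idea from lower bounds for binary majority dynamics [11]. We add staircases and observers. Put
$$L=\lfloor(n-6)/11\rfloor\ge8,\qquad\kappa=\min\{\lfloor(m-1)/2\rfloor,\lfloor L/2\rfloor\}\ge1.$$
Rename $2\kappa+1$ consecutive candidates as $-\kappa,\dots,\kappa$. We specify only the peaks, which evolve according to Lemma 4. The initial rankings are otherwise arbitrary single-peaked rankings.

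**The network.** There are $L$ *observers* with peak $0$. The positive half consists of:

- sets $A_0$ and $A_\kappa$ of $L+1$ voters each, with peaks $0$ and $\kappa$, who are never activated;
- $L+1$ *controllers* with peak $\kappa$, adjacent to all of $A_0$;
- $L$ controllers with peak $0$, adjacent to all of $A_\kappa$;
- a path $p_1,\dots,p_L$, each voter of which is also adjacent to all these controllers, all observers, and $L$ voters of $A_\kappa$.

The negative half is a mirror image with negated peaks, and it shares the observers. This uses $11L+6\le n$ voters. The remaining voters are isolated.

Peaks in the positive half stay in $[0,\kappa]$, peaks in the negative half stay in $[-\kappa,0]$, and observers keep peak $0$. This follows by induction from (3), since an observer has exactly $L$ neighbours in each half.

**Controlling a path.** We describe the positive half. An activated controller takes the peak of its $L+1$ neighbours in $A_0$ or $A_\kappa$, as it has only $L$ other neighbours. Call the half *forward* if $L+1$ controllers have peak $\kappa$, and *backward* if $L$ do. It starts forward. Using each controller at most once, we can switch to backward and back again $L$ times.

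An interior path voter has $4L+1$ neighbours off the path. In forward mode, $2L+1$ of them have peak $\kappa$ and $2L$ have peak $0$. On activation, the voter thus takes the larger peak of its two path neighbours. In backward mode it takes the smaller.

We keep the peaks non-increasing along the path. Let $h_t$ be the number of path voters with peak at least $t$. We maintain
$$L-1\ge h_1>h_2>\dots>h_\kappa\ge1.\tag{4}$$
Under (4), $p_{h_t}$ has peak $t$ and $p_{h_t+1}$ has peak $t-1$. In forward mode, activating $p_{h_t+1}$ increases $h_t$ by one. In backward mode, activating $p_{h_t}$ decreases it by one. Either step is valid whenever (4) also holds afterwards, because the activated voter is then interior.

The path is *at position $s$*, where $1\le s\le L-\kappa$, if $h_t=s+\kappa-t$ for all $t$. Define $\bar h_t$ and the position of the negative path symmetrically.

**One round.** Start with both halves forward and with the paths at positions $1$ and $2$. For $s=1,\dots,L-\kappa-2$, the paths are at positions $s$ and $s+1$, and we move the trailing path to position $s+2$ as follows. For $t=1,\dots,\kappa$ in this order, increase its count for threshold $t$ twice and then activate all observers. These steps preserve (4).

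Afterwards, switch both halves to backward. Return each path to its starting position by lowering its counts in the order $t=\kappa,\dots,1$, and switch to forward again. The controllers suffice for $L$ rounds.

**Counting updates.** By (1), an observer gives the candidates $t$ and $-t$, for $1\le t\le\kappa$, the scores $2L-2h_t$ and $2L-2\bar h_t$. Whenever the observers are activated, $h_t-\bar h_t=\pm1$ for every $t$. Between two consecutive activations of an observer in one round, one of these differences changes sign. The observer must then reverse the order of $t$ and $-t$, whatever the tie-breaking.

So in each round, every activation of an observer except possibly the first is an update. The total number of updates is at least
$$L^2\bigl(\kappa(L-\kappa-2)-1\bigr)\ge\kappa L^3/8=\Omega(n^3\min\{m,n\}),$$
where we used $L-\kappa-2\ge L/4$ and $\kappa L\ge8$. ∎

## C Additional Material for Section 5

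### C.1 Proof of Lemma 6

For part 1, let the colours be $\pm1$. Update $u_e$ if $e$ has colour $1$, and update $\bar u_e$ otherwise. Both gates of $e$ then have its colour as their level, and neither changes on activation. No triple is monochromatic, so the triple gates keep their initial levels on activation. So do the hubs and relays, whose designated neighbours are unchanged. Each output agrees with its two relays, so its external voter cannot move it.

For part 2, call the upper half *quiet* if all its gates other than the element gates have level $-1$. Call it *locked* if, for some triple $T$, the gate $g_T$ and all $u_e$ with $e\in T$ have level $1$. Use the negated definitions for the lower half.

We claim that in every reachable state each half is quiet or locked, and all element gates, triple gates and hubs have level $\pm1$. This holds initially. By symmetry, consider an update in the upper half.

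- Element gates and triple gates have only neighbours of level $\pm1$, so they keep such levels.
- If the half is quiet, then its hub, relays and outputs cannot change. A gate $g_T$ changes only if all three of its element gates have level $1$, and this locks the half.
- If the half is locked by $T$, then $g_T$ and its three element gates hold each other at level $1$. The hub can then only move to level $1$.

This proves the claim. Now take a reachable fixed point. If the upper half is locked, then its hub has level $1$, hence so do its relays, and hence so do its outputs. If it is quiet, they all have level $-1$. The lower half is symmetric. It remains to show that some half is locked.

Suppose that both halves are quiet, and colour $e$ by the level of $u_e$. No triple $T$ has colour $1$ throughout, since $g_T$ would then have level $1$. Suppose that $T$ has colour $-1$ throughout. Each $\bar u_e$ takes a minimum that includes the level of $u_e$, so it has level $-1$ for all $e\in T$. Then $\bar g_T$ has level $-1$, and the lower half is not quiet. The colouring is therefore valid, contrary to the assumption of part 2. ∎
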